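# WHEN IS THE MEAN VIOLATION AN EXACT PENALTY FOR SEMI-INFINITE PROGRAMMING?

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of a corrected form of the exactness theorem of Conn and Gould (1987, Theorem 3.3). A correction is unavoidable, since the published statement fails for a linear problem in two variables. Suppose that the active constraint gradients at a local solution are linearly independent and that the active points are nondegenerate. We prove that the penalty function is exact if, for each constraint, all the active points lie on faces of the index set of the same dimension. When the Lagrange multipliers are positive, as Conn and Gould assume, this condition is also necessary. Both statements follow from one volume estimate.

*Key words:* Semi-infinite programming, exact penalty functions, local reduction.

## Introduction

A penalty function is exact at a local solution of a constrained problem if that solution is one of its local minimizers for all sufficiently heavy, but finite, weightings of the penalty. In semi-infinite programming it is natural to penalize the integral of the constraint violation, as in Pietrzykowski (1970), but this is in general too weak to be exact. Conn and Gould (1987) therefore divided the integral by the measure of the set on which the constraint is violated. Other penalty methods for the problem may be found in Watson (1981), Auslender, Goberna and López (2009) and Bigi and Tomassini (2026).

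The main result of Conn and Gould, their Theorem 3.3, asserts that this mean violation is an exact penalty under standard nondegeneracy assumptions, without convexity. Their argument combines Pietrzykowski's convergence theorem, a projected descent direction, and an asymptotic evaluation of the integrals. We know of no other proof.

**The theorem cannot be proved as published, because it is false.** We have found no earlier notice of this. We prove its conclusion in every case in which, under its hypotheses, that conclusion is true, and we disprove it in all the remaining cases. The proof compares the mean violation with the largest violation by a scaling argument. It evaluates no integral, never differentiates the penalty, and uses nothing beyond the inverse and implicit function theorems and elementary calculus.

Several ingredients are borrowed. The reduction to finitely many constraints is classical (see Hettich and Jongen (1978) and Hettich and Kortanek (1993)). Conn and Gould themselves compare the mean and largest violations in their convex case. Their Appendix 2 takes the active constraints of the index set as coordinates and finds the exponent that appears in our Lemma 3.1. Lemma 3.3 is the usual deduction of exactness from a constraint qualification (see Han and Mangasarian (1979) and Burke (1991)). Our contribution is to observe that estimates up to constant factors decide the whole question, and to identify the missing condition.

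Section 1 states the assumptions and Section 2 gives the counterexample. In Section 3 we prove the corrected theorem and its converse, and show that two modified penalty functions are exact without the extra condition. Section 4 contains a further example and our conclusions.

## 1. The problem and the assumptions

Let $T_i\subset\mathbb R^{p_i}$, $1\le i\le m$, be compact, let $f$ be continuously differentiable, and let the $\phi_i$ be twice continuously differentiable. The problem is

$$\text{SIP:}\quad \underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad \phi_i(x,t)\ge0\ \text{ for all } t\in T_i,\ 1\le i\le m.$$

Write $|\cdot|$ for Lebesgue measure and put $\Omega_i(x)=\{t\in T_i:\phi_i(x,t)\le0\}$. For $\mu>0$, the penalty function of Conn and Gould is

$$\rho(x,\mu)=\mu f(x)+\sum_{i=1}^mP_i(x),\qquad P_i(x)=\frac1{|\Omega_i(x)|}\int_{\Omega_i(x)}-\phi_i(x,t)\,dt. \tag{1.1}$$

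We set $P_i(x)=0$ when $|\Omega_i(x)|=0$. Thus $P_i\ge0$ and, as in their paper, $\rho=\mu f$ at feasible points.

Throughout, $x^*$ is a local minimizer of SIP. The *active points* of the $i$th constraint are the zeros of $\phi_i(x^*,\cdot)$ in $T_i$.

**Assumption A.** The vectors $\nabla_x\phi_i(x^*,t)$, one for each constraint $i$ and each of its active points $t$, are linearly independent.

There are then finitely many active points, which we denote by $t^*_{ik}$, $1\le k\le k_i$.

**Assumption B.** Each $T_i$ is defined by finitely many twice continuously differentiable inequalities $c_j(t)\ge0$, and each active point $t^*=t^*_{ik}$ is a nondegenerate minimizer of $\phi_i(x^*,\cdot)$ on $T_i$. That is, if $c_1,\dots,c_l$ are the defining functions that vanish at $t^*$, where $l=l_{ik}\ge0$, then

(i) $\nabla c_1(t^*),\dots,\nabla c_l(t^*)$ are linearly independent;

(ii) for some $\nu_1,\dots,\nu_l>0$, the function $L(t)=\phi_i(x^*,t)-\sum_j\nu_jc_j(t)$ satisfies $\nabla L(t^*)=0$;

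(iii) $\nabla^2L(t^*)$ is positive definite on the orthogonal complement of the vectors in (i).

The next assumption is needed only for the converse.

**Assumption C.** There are multipliers $\lambda_{ik}>0$ such that

$$\nabla f(x^*)=\sum_{i,k}\lambda_{ik}\nabla_x\phi_i(x^*,t^*_{ik}). \tag{1.2}$$

We refer to the numbered assumptions of Conn and Gould as CG1, CG2 and so on. Their Theorem 3.3 assumes CG1, CG2 and CG6–CG8, with $x^*$ a strict local minimizer and $f$ twice continuously differentiable. It concludes that $x^*$ is a local minimizer of $\rho(\cdot,\mu)$ for all small $\mu>0$.

These hypotheses imply ours. Assumption A is CG1, and Assumption C is CG8 at $x^*$. Assumption B is what CG6 and CG7 require at the single point $x=x^*$. (The second derivatives of the $c_j$ and the rank condition (i) belong to their second-order conditions, and their Appendix 2 uses both explicitly.)

We do not need CG2, which splits $\Omega_i(x)$ into finitely many disjoint connected sets $\Omega_{ij}(x)$ of positive measure. It has to be understood as disregarding null sets, since $\Omega_i(x^*)$ is finite. Read literally, it would allow no active points at all, a trivial case that Theorem 3.4 below also covers.

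The condition missing from the published theorem is

$$l_{i1}=l_{i2}=\dots=l_{ik_i}\qquad\text{for each } i. \tag{1.3}$$

It says that the active points of any one constraint lie on faces of $T_i$ of equal dimension. It holds, for instance, if each constraint has at most one active point, or if all active points are interior.

## 2. A linear counterexample

Consider the problem

$$\text{minimize } x_1+x_2\quad\text{subject to}\quad\phi(x,t)=(t+x_1)(t-1)^2+x_2t\ge0,\quad t\in[0,2]. \tag{2.1}$$

**Theorem 2.1.** *Problem (2.1) satisfies the hypotheses of Conn and Gould's Theorem 3.3 at $x^*=0$, with CG2 understood as in Section 1. However, there is no $\mu>0$ for which $x^*$ is a local minimizer of $\rho(\cdot,\mu)$.*

**Proof.** Since $\phi(x,0)=x_1$ and $\phi(x,1)=x_2$, the feasible set is the quadrant $x\ge0$. The origin is the only local minimizer, and it is strict. As $\phi(0,t)=t(t-1)^2$, the active points are $0$ and $1$. The corresponding gradients are the coordinate vectors and both multipliers equal $1$, so CG1 and CG8 hold. The index set is defined by $t\ge0$ and $2-t\ge0$, and $\phi(x,\cdot)$ is always a monic cubic. This gives CG6 and CG2.

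CG7 requires the active points to persist, for small $x$, as nondegenerate local minimizers on the same faces, depending differentiably on $x$. It also requires the other stationary values to stay away from zero. We have $\phi_t(0,t)=(3t-1)(t-1)$, so $\phi_t(0,0)=1$ and $\phi_{tt}(0,1)=2$. The required minimizers are therefore $t=0$ and the simple root of $\phi_t(x,\cdot)$ near $1$. At the other root, and at the end point $2$, the values of $\phi$ are close to $4/27$ and $2$. Thus CG7 holds.

Now take $x=(-\varepsilon^3,-\varepsilon^4)$ with $0<\varepsilon<1$. For $t\in[0,2]$,

$$t\,\big(\varepsilon^4-(t-1)^2\big)\le-\phi(x,t)\le\max(0,\varepsilon^3-t)+2\varepsilon^4.$$

The first inequality shows that $|\Omega(x)|\ge2\varepsilon^2$. The second then gives

$$P(x)\le\frac{\varepsilon^6/2}{2\varepsilon^2}+2\varepsilon^4=\tfrac94\varepsilon^4.$$

Hence $\rho(x,\mu)\le-\mu\varepsilon^3+\frac94\varepsilon^4<0=\rho(0,\mu)$ whenever $\varepsilon<4\mu/9$. □

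The violation at the end point is deep and narrow, while that in the interior is shallow and wide. When the two are averaged together, the second conceals the first.

The example also locates a gap in the published proof, which takes a finite limit of the gradient of the penalty as $x\to x^*$. Here $P(-\varepsilon^3,0)\ge\frac12\varepsilon^3(1-\varepsilon^3)^2$, so $P$ changes by an amount of order $\varepsilon^3$ along a segment of length $\varepsilon^4$. Its gradient is therefore unbounded near $x^*$.

## 3. The general case

For non-negative quantities, $a\gtrsim b$ means that $a\ge cb$ for a constant $c>0$, and $a\asymp b$ means that $a\gtrsim b$ and $b\gtrsim a$. The constants never depend on $x$, $t$ or $r$. We put

$$\alpha_{ik}=(p_i+l_{ik})/2.$$

The first lemma concerns a single active point, so we omit the subscripts $i$ and $k$.

**Lemma 3.1.** *Let Assumption B hold and let $t^*$ be an active point. There is a continuously differentiable function $\psi$, defined near $x^*$, with*

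$$\psi(x^*)=0,\qquad\nabla\psi(x^*)=\nabla_x\phi(x^*,t^*), \tag{3.1}$$

*and there are arbitrarily small open neighbourhoods $N$ of $t^*$ with the following property. For all $(x,r)$ near $(x^*,0)$ with $r\ge0$, we have $\phi(x,\cdot)\ge\psi(x)$ on $N\cap T$ and*

$$\big|\{t\in N\cap T:\phi(x,t)\le\psi(x)+r\}\big|\asymp r^{\alpha}. \tag{3.2}$$

**Proof.** By B(i), the functions $s_j=c_j(t)$, $1\le j\le l$, can be completed by $p-l$ affine functions $w$ to a $C^2$ coordinate system $(s,w)$ with origin at $t^*$. Either group of coordinates may be absent. Near the origin, $T$ is the set $s\ge0$. Let $g(x,s,w)$ denote $\phi$ in these coordinates, so that $L=g(x^*,s,w)-\nu^{\mathrm T}s$. At $(x^*,0,0)$, B(ii) and the chain rule give

$$\nabla_sg=\nu>0,\qquad\nabla_wg=0,\qquad\nabla_{ww}g=Z^{\mathrm T}\nabla^2L(t^*)Z,$$

where $Z=\partial t/\partial w$. The columns of $Z$ are independent and orthogonal to the $\nabla c_j(t^*)$, so the last matrix is positive definite by B(iii).

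The implicit function theorem now gives a $C^1$ solution $w(x)$ of $\nabla_wg(x,0,w)=0$ with $w(x^*)=0$. The function $\psi(x)=g(x,0,w(x))$ satisfies (3.1) by the chain rule.

Let $N$ be given by $|s_j|<\delta$ and $\|w\|<\delta$. For small $\delta$ and for $x$ near $x^*$, we have $\|w(x)\|<\delta/2$. Moreover, the derivatives $\partial g/\partial s_j$, the eigenvalues of $\nabla_{ww}g$ and the absolute Jacobian determinant of the coordinates all lie between two positive constants on $N$. For $(s,w)$ in $N$ with $s\ge0$, write

$$g(x,s,w)-\psi(x)=[g(x,s,w)-g(x,0,w)]+[g(x,0,w)-g(x,0,w(x))].$$

The mean value theorem for the first bracket and Taylor's theorem for the second give

$$g(x,s,w)-\psi(x)\asymp q:=\sum_js_j+\|w-w(x)\|^2.$$

In particular $\phi(x,\cdot)\ge\psi(x)$ on $N\cap T$.

For small $r$, uniformly in $x$, the set $Q(r)=\{s\ge0,\ q\le r\}$ lies in $N$. It is obtained from $Q(1)$ by scaling $s$ by $r$ and $w-w(x)$ by $\sqrt r$. Its volume is therefore a fixed positive multiple of $r^{l+(p-l)/2}=r^\alpha$. The set in (3.2) lies between $Q(r/C)$ and $Q(Cr)$ for a constant $C$, and (3.2) follows. □

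Under Assumptions A and B we apply the lemma at every active point, choosing $N_{i1},\dots,N_{ik_i}$ disjoint. Define

$$v_{ik}(x)=\max(0,-\psi_{ik}(x)),\qquad v(x)=\max_{i,k}v_{ik}(x),\qquad V_{ik}(x)=\Omega_i(x)\cap N_{ik},$$

where an empty maximum is zero.

**Lemma 3.2.** *Let Assumptions A and B hold and let $x$ be near $x^*$. If $v(x)=0$, then $x$ is feasible. For each $i$, $P_i(x)=0$ if all the $v_{ik}(x)$ vanish, and otherwise*

$$P_i(x)\asymp\sum_kv_{ik}(x)^{1+\alpha_{ik}}\Big/\sum_kv_{ik}(x)^{\alpha_{ik}}. \tag{3.3}$$

**Proof.** On the compact set $T_i\setminus\bigcup_kN_{ik}$ the function $\phi_i(x^*,\cdot)$ is positive, and hence so is $\phi_i(x,\cdot)$. Since $\phi_i(x,\cdot)\ge\psi_{ik}(x)$ on $N_{ik}\cap T_i$, the first assertion follows. It also follows that $\Omega_i(x)$ is the disjoint union of the $V_{ik}(x)$. It therefore suffices to show that

$$|V_{ik}|\asymp v_{ik}^{\alpha_{ik}},\qquad\int_{V_{ik}}-\phi_i(x,t)\,dt\asymp v_{ik}^{1+\alpha_{ik}}. \tag{3.4}$$

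If $\psi_{ik}(x)>0$, then $V_{ik}$ is empty and $v_{ik}=0$. Otherwise the first estimate is (3.2) with $r=v_{ik}$. For the second, note that $0\le-\phi_i\le v_{ik}$ on $V_{ik}$. By (3.2) with $r=v_{ik}/2$, we also have $-\phi_i\ge v_{ik}/2$ on a subset of measure $\asymp v_{ik}^{\alpha_{ik}}$. □

**Lemma 3.3.** *Under Assumptions A and B, there is a constant $K>0$ such that $f(x)\ge f(x^*)-Kv(x)$ for all $x$ near $x^*$.*

**Proof.** By Assumption A and (3.1), there is a vector $d$ with $\nabla\psi_{ik}(x^*)^{\mathrm T}d=2$ for all $i,k$. On a small ball about $x^*$ we have $\nabla\psi_{ik}^{\mathrm T}d\ge1$ and $\nabla f^{\mathrm T}d\le K$ for some $K>0$. The point $y=x+v(x)d$ tends to $x^*$ with $x$. Hence, for $x$ near $x^*$,

$$\psi_{ik}(y)\ge\psi_{ik}(x)+v(x)\ge0\qquad\text{for all } i,k.$$

By Lemma 3.2, $y$ is feasible, so $f(x^*)\le f(y)\le f(x)+Kv(x)$. □

**Theorem 3.4.** *Suppose that Assumptions A and B and condition (1.3) hold. Then there is a $\mu^*>0$ such that $x^*$ is a local minimizer of $\rho(\cdot,\mu)$ for all $0<\mu\le\mu^*$. It is a strict local minimizer if it is strict for SIP.*

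**Proof.** By (1.3), the exponents in (3.3) do not depend on $k$. Each sum is comparable to its largest term, so $P_i(x)\asymp\max_kv_{ik}(x)$. Thus $\sum_iP_i(x)\ge c\,v(x)$ near $x^*$ for some $c>0$, and Lemma 3.3 gives

$$\rho(x,\mu)-\rho(x^*,\mu)\ge(c-\mu K)\,v(x).$$

Take $\mu^*=c/(2K)$. The difference is then positive when $v(x)>0$. When $v(x)=0$, the point $x$ is feasible and the difference equals $\mu(f(x)-f(x^*))$. □

This completes the proof of exactness. We next show that, under the hypotheses of Conn and Gould, no case has been left out.

**Theorem 3.5** (converse to Theorem 3.4). *Suppose that Assumptions A, B and C hold and that (1.3) fails. Then there is no $\mu>0$ for which $x^*$ is a local minimizer of $\rho(\cdot,\mu)$.*

**Proof.** Relabel so that $\alpha_{11}<\alpha_{12}$, and fix $\mu>0$. Given $\varepsilon>0$, use Assumption A to choose $d$ with

$$\nabla\psi_{11}(x^*)^{\mathrm T}d=-\varepsilon,\qquad\nabla\psi_{12}(x^*)^{\mathrm T}d=-1,$$

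and $\nabla\psi_{ik}(x^*)^{\mathrm T}d=\varepsilon$ for all other pairs. Let $x=x^*+\tau d$ with $\tau\downarrow0$. Then $v_{11}=\varepsilon\tau+o(\tau)$ and $v_{12}=\tau+o(\tau)$, while the other $v_{ik}$ vanish. By Lemma 3.2, $P_i(x)=0$ for $i>1$, and

$$P_1(x)\le C\big(v_{11}+v_{12}^{1+\alpha_{12}}/v_{11}^{\alpha_{11}}\big)=C\varepsilon\tau+o(\tau),$$

where $C$ does not depend on $\varepsilon$. With $\Lambda=\sum_{i,k}\lambda_{ik}$, equations (1.2) and (3.1) give $\nabla f(x^*)^{\mathrm T}d\le-\lambda_{12}+\varepsilon\Lambda$. Hence

$$\rho(x,\mu)-\rho(x^*,\mu)\le\big(-\mu\lambda_{12}+\varepsilon(\mu\Lambda+C)\big)\tau+o(\tau).$$

If $\varepsilon<\mu\lambda_{12}/(\mu\Lambda+C)$, this is negative for all small $\tau>0$. □

To dispense with (1.3), one must therefore change the penalty. We consider

$$\rho_2(x,\mu)=\mu f(x)+\sum_{i,j}\frac1{|\Omega_{ij}(x)|}\int_{\Omega_{ij}(x)}-\phi_i(x,t)\,dt,\qquad\sigma(x,\mu)=\mu f(x)+\sum_i\sqrt{P_i(x)}.$$

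The first function averages separately over the connected sets of CG2. Conn and Gould state without proof that it is exact, and set it aside because it is discontinuous. The second is continuous wherever the $P_i$ are. Fractional powers are a familiar device in exact penalization; for semi-infinite programs see Yang, Chen and Zhou (2016).

**Theorem 3.6.** *Suppose that Assumptions A and B hold. Then*

(i) *if CG2 holds up to null sets, $x^*$ is a local minimizer of $\rho_2(\cdot,\mu)$ for all sufficiently small $\mu>0$;*

(ii) *$x^*$ is a local minimizer of $\sigma(\cdot,\mu)$ for every $\mu>0$.*

**Proof.** Both penalties are non-negative and vanish at $x^*$. By Lemma 3.3, we need only consider points $x$ near $x^*$ with $0<v=v(x)\le1$. Choose $i,k$ with $v_{ik}=v$.

(i) By (3.4), the mean of $-\phi_i$ over $V_{ik}$ is $\gtrsim v$. Each $\Omega_{ij}$ is connected, and so lies in just one of the disjoint open sets $N_{i1},\dots,N_{ik_i}$. The mean over $V_{ik}$ is thus a weighted average of the means over certain $\Omega_{ij}$, one of which must be at least as large. The penalty in $\rho_2$ is therefore at least $cv$ for a constant $c>0$, and Lemma 3.3 gives the result for $\mu\le c/K$.

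(ii) Let $v_{ih}^{\alpha_{ih}}$ be the largest term in the denominator of (3.3). Keeping only the $h$th or only the $k$th term of the numerator, we obtain

$$P_i\gtrsim v_{ih}\qquad\text{and}\qquad P_i\gtrsim v^{1+\alpha_{ik}}/v_{ih}^{\alpha_{ih}}.$$

Hence $P_i^{1+\alpha_{ih}}\gtrsim v^{1+\alpha_{ik}}$. Since $\alpha_{ih}\ge p_i/2$ and $\alpha_{ik}\le p_i$, it follows that $\sqrt{P_i}\ge cv^\theta$ for a constant $c>0$, where $\theta=\max_i(p_i+1)/(p_i+2)<1$. By Lemma 3.3,

$$\sigma(x,\mu)-\sigma(x^*,\mu)\ge cv^\theta-\mu Kv,$$

which is positive when $x$ is close enough to $x^*$. □

## 4. Conclusions and future research

Under Assumptions A, B and C, and in particular under the hypotheses of Conn and Gould's Theorem 3.3, the function (1.1) is exact at $x^*$ if and only if (1.3) holds. Their Theorem 2.1, for convex problems, is not affected, since its hypothesis CG5 postulates the comparison between the mean and largest violations.

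Condition (1.3) can fail in natural problems, including one of their test problems.

**Example** (Conn and Gould (1987), Example 4 with $n=3$). Minimize $\int_0^1u(t)\,dt$ over the quadratics $u(t)=x_1+x_2t+x_3t^2$ that satisfy $u(t)\ge\tan t$ on $[0,1]$.

Every quadratic obeys the Radau formula

$$\int_0^1u(t)\,dt=\tfrac34u(\tfrac13)+\tfrac14u(1).$$

Let $u^*$ match the value and slope of $\tan t$ at $1/3$, and its value at $1$. Since the third derivative of $\tan t$ is at least $2$ on $[0,1]$, the interpolation error formula gives

$$u^*(t)-\tan t\ge\tfrac13(t-\tfrac13)^2(1-t),\qquad0\le t\le1.$$

Thus $u^*$ is feasible, its active points are $1/3$ and $1$, and both are nondegenerate. The gradients $(1,\frac13,\frac19)$ and $(1,1,1)$ are independent. The Radau formula shows that $u^*$ is optimal, with multipliers $3/4$ and $1/4$. One active point is interior and the other is an end point. By Theorem 3.5, the solution is not a local minimizer of $\rho(\cdot,\mu)$ for any $\mu>0$.

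Neither function in Theorem 3.6 is an ideal replacement, since $\rho_2$ may be discontinuous and $\sigma$ need not be Lipschitz continuous. We have not investigated how either behaves as a merit function in an algorithm.
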